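# Linear-Time Tight Optimistic Estimators for Variance-Corrected Impact Functions and the t-Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal subgroup discovery needs bounds on the objective function that are both tight and cheap. For objectives that penalize dispersion, Boley, Goldsmith, Ghiringhelli, and Vreeken gave a linear-time tight bound based on the median and the absolute deviation, and asked whether (log-)linear time is possible for the mean and the variance. We show that linear time suffices, given sorted target values and unit-cost arithmetic, for two kinds of objectives. The first is the variance-corrected coverage times any convex function of the mean. The second is the t-score, with the variance normalized by the group size, under any minimum support. Some condition on the function of the mean is necessary: for a non-decreasing step function, computing the tight bound is NP-hard.

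## 1 Introduction

Subgroup discovery searches a population $P$ for describable parts in which a target variable behaves unusually. The standard exact method is branch-and-bound. For an objective function $f$, it prunes the refinements of a subpopulation $Q$ by means of the *tight optimistic estimator* (Grosskreutz et al. 2008)
$$\hat f(Q)=\max\{f(R): R\subseteq Q\}.$$
This value is needed at every search node, so its cost should be close to linear in $m=|Q|$.

For many objectives that depend only on size and mean, one pass over the sorted values is enough. This rests on convexity and ordering arguments (Morishita and Sese 2000; Neill 2012; Lemmerich et al. 2016). Such objectives, however, do not reward groups for being homogeneous. Boley et al. (2017) therefore replaced the coverage $|R|/|P|$ by a *dispersion-corrected coverage*, which subtracts the relative sum of absolute deviations from the median. Their main theorem yields $\hat f$ in time $O(m)$ whenever $f$ is non-decreasing in this quantity and otherwise depends only on the median.

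They name the reliance on the median as a fundamental limitation and pose the case of mean and variance as an open problem. They also note that their linear-time method does not cover the t-score. The obstacle is that even the gap-free subsets of $Q$ are quadratic in number, and, unlike their medians, their means can all differ. Later work added representativeness to the objective (Kalofolias et al. 2017) or used variance-aware scores in heuristic search (Proença et al. 2021). We know of no earlier subquadratic algorithm for the tight estimators studied here.

In this paper (Sec. 3) we solve the problem for the **variance-corrected coverage**
$$\mathtt{vcc}(R)=\frac{|R|}{|P|}\left(1-\frac{\mathtt{var}(R)}{\mathtt{var}(P)}\right)_+ .$$
From the sorted values of $Q$ we construct, in time $O(m)$, one list of $O(m)$ subsets that contains a maximizer of
$$f(R)=\mathtt{vcc}(R)\,w(\mathtt{mean}(R)) \tag{1}$$
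for *every* convex $w$. The list also serves the one- and two-sided variance-corrected impact functions
$$\mathtt{vcc}(R)^\alpha\,(\mathtt{mean}(R)-\mathtt{mean}(P))_+ ,\qquad \mathtt{vcc}(R)^\alpha\,|\mathtt{mean}(R)-\mathtt{mean}(P)| \qquad (0<\alpha\le1). \tag{2}$$
The plan of generating a short candidate sequence incrementally is that of Boley et al.; the sequence and its analysis are new. We also show that the problem becomes NP-hard if $w$ is only required to be monotone. Finally (Sec. 4), a different argument gives a linear-time tight estimator for the mean-based t-score under any minimum support.

## 2 Subgroup Discovery with Mean and Variance

We identify subpopulations with the multisets of their target values, and write $[m]=\{1,\dots,m\}$ and $(x)_+=\max\{x,0\}$. Let
$$\mathtt{ssd}(R)=\sum_{y\in R}(y-\mathtt{mean}(R))^2,\qquad \mathtt{var}(R)=\mathtt{ssd}(R)/|R| ,$$
and assume $\mathtt{var}(P)>0$. As in Boley et al. (2017), the values $y_1\le\dots\le y_m$ of $Q$ are given in sorted order, and arithmetic operations take constant time. A **run** is a multiset $Q[a,b]=\{y_a,\dots,y_b\}$. Prefix sums of the $y_i$ and $y_i^2$ give the mean and variance of any run in constant time.

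We use three elementary facts. First, $\mathtt{ssd}(R)\le\sum_{y\in R}(y-c)^2$ for every $c$, so deleting values never increases $\mathtt{ssd}$. Second, if all values of $R$ lie between $l$ and $h$, then averaging $(h-y)(y-l)\ge0$ gives
$$\mathtt{var}(R)\le(h-\mathtt{mean}(R))(\mathtt{mean}(R)-l). \tag{3}$$

Third, if a non-empty $R\subseteq Q$ is not a run, there is a $y\in Q\setminus R$ with $\min R=y-u$ and $\max R=y+v$ for some $u,v>0$. Let $R^+$ and $R^-$ arise from $R$ by replacing its minimum and its maximum, respectively, by $y$. The sum changes by $+u$ and $-v$. With $t=y-\mathtt{mean}(R)$ and $\kappa=1+1/|R|$,
$$\mathtt{ssd}(R^+)=\mathtt{ssd}(R)+u(2t-\kappa u),\qquad \mathtt{ssd}(R^-)=\mathtt{ssd}(R)-v(2t+\kappa v). \tag{4}$$
Such exchanges are the usual way to prove the classical fact that minimum-variance subsets of a fixed size are runs (see Rousseeuw and Leroy 1987).

## 3 Tight Optimistic Estimators for Variance-Corrected Coverage

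We first delimit the class of objectives, then reduce the search to runs, and finally show that linearly many runs suffice.

### 3.1 The admissible dependence on the mean

For the median, an arbitrary dependence on the central tendency can be allowed. For the mean, even a monotone one is too general (proof in Appendix B).

**Proposition 1.** *Let $f$ be as in Eq. (1), with $w(c)=1$ for $c\ge1/4$ and $w(c)=0$ otherwise. Computing $\hat f(Q)$ from rational $Q\subseteq P$ is NP-hard. Moreover, there are inputs on which no run is optimal.*

Thus the remark of Boley et al. (2017, Sec. 5) that mean-based objectives attain their maximum on gap-free sets needs a hypothesis. We use the following one. Let
$$\pi(R)=\big(\mathtt{vcc}(R),\ \mathtt{vcc}(R)\,\mathtt{mean}(R)\big),\qquad \pi(\emptyset)=(0,0).$$

**Definition 1.** A **convex variance-corrected objective** is a function $f(R)=g(\pi(R))$, where $g$ is quasi-convex (has convex sublevel sets) on a convex set containing all points $\pi(R)$.

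For convex $w$, Eq. (1) has this form with the convex function $g(s,t)=s\,w(t/s)$, $g(0,0)=0$. The functions in Eq. (2) are increasing transformations of such objectives, so they are covered too. Our main result is the following.

**Theorem 2.** *From the sorted values of $Q$ one can compute in time $O(m)$ a list, consisting of the empty set and $O(m)$ runs, that contains a maximizer over all $R\subseteq Q$ of every convex variance-corrected objective. If $g$ can be evaluated in constant time, $\hat f(Q)$ is therefore computable in time $O(m)$.*

### 3.2 From arbitrary subsets to runs

Rescale so that $\mathtt{var}(P)=1$ and put $D(R)=|R|-\mathtt{ssd}(R)$. Then $\mathtt{vcc}(R)=D(R)_+/|P|$. Call $R\subseteq Q$ **extremal** if, for some $\mu\in\mathbb R$, it maximizes $D(R)_+(\mathtt{mean}(R)-\mu)$ and this maximum is positive.

**Lemma 3.** *Every convex variance-corrected objective has a maximizer that is empty, extremal, or extremal after negating all target values.*

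*Proof.* The function $g$ attains its maximum over the convex hull of $\{\pi(R):R\subseteq Q\}$ at a vertex. A vertex other than the origin is the unique maximizer of a linear form $c_1s+c_2t$, whose value there is positive. After a small perturbation, $c_2\neq0$. The form then equals $c_2\,\mathtt{vcc}(R)(\mathtt{mean}(R)+c_1/c_2)$, and the sign of $c_2$ gives the two remaining cases. ∎

To analyze an extremal set $R$, we **center** it, that is, translate all values so that $\mathtt{mean}(R)=0$. Write $k=|R|$, $D=D(R)$ and $\beta=-1/\mu>0$. Every non-empty $I\subseteq Q$ satisfies $D(I)\ge\sum_{y\in I}(1-y^2)$, with equality for $I=R$. Extremality implies
$$1+\beta\,\mathtt{mean}(I)\le D/d\qquad\text{whenever }0<d\le D(I). \tag{5}$$
In particular,
$$D(I)\le D\quad\text{if }\mathtt{mean}(I)\ge0, \tag{6}$$
and, by taking singletons,
$$1+\beta y\le D\le k\quad\text{for all }y\in Q. \tag{7}$$
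As $\max R\ge0$, this also gives $D\ge1$.

**Proposition 4.** *Every extremal set is a run.*

*Proof.* Suppose that the centered extremal set $R$ is not a run. Use the notation of Eq. (4) and put $S=k/\beta$. Comparing $R$ with $R^+$ gives $(S+u)(D-u(2t-\kappa u))\le SD$, that is,
$$D\le(S+u)(2t-\kappa u).$$
Hence $t>0$, and so $D(R^-)>0$. Comparing $R$ with $R^-$ now gives $(S-v)(2t+\kappa v)\le D$. Chaining the two inequalities and dividing by $\kappa(u+v)$ yields $S\le 2t/\kappa+v-u$. Since $t-u=\min R\le0$, it follows that $S\le t+v=\max R$. But Eq. (7) says that $\max R\le(k-1)/\beta<S$. ∎

### 3.3 Linear time through the mean sequence

To motivate the next definition, consider the first-order effect on the objective of including a value at signed distance $t$ from the mean. It is proportional to $1-t^2+st$, where only $s$ depends on $\mu$. The roots of this polynomial have product $-1$ for every $s$. So the distances from the mean to the two ends of an extremal run should have a product near $1$.

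**Definition 2.** A run $Q[a,b]$ is **wide** if $(c-y_a)(y_b-c)\ge1$ for some $c\le\mathtt{mean}(Q[a,b])$, called a **witness**. Otherwise it is **narrow**. Let $\lambda(a)$ be the largest $b$ for which $Q[a,b]$ is narrow.

Wideness can be tested in constant time by taking $c=\min\{\mathtt{mean}(Q[a,b]),(y_a+y_b)/2\}$. A wide run has $y_b-y_a\ge2$ and stays wide when $b$ increases. Hence $\lambda(a)\ge a$, and $Q[a,b]$ is narrow exactly when $b\le\lambda(a)$. The next lemma shows that $\lambda$ can only decrease slowly.

**Lemma 5.** *If $Q[a,b]$ is narrow and $Q[a+j,b-1]$ is wide for some $j\ge0$, then $j>(y_b-y_a)^2/4\ge1$. In particular, $\lambda(a+1)\ge\lambda(a)-1$.*

*Proof.* A witness $c$ of the wide run also satisfies $(c-y_a)(y_b-c)\ge1$. So the equation $(c_0-y_a)(y_b-c_0)=1$ has a smallest solution $c_0\le c$, and
$$\mathtt{mean}(Q[a,b])<c_0\le\mathtt{mean}(Q[a+j,b-1]).$$
The deviations from $c_0$ of the $j+1$ deleted values therefore have a negative sum. This gives $y_b-c_0<j(c_0-y_a)$, and thus $j>(y_b-c_0)^2\ge(y_b-y_a)^2/4\ge1$. ∎

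We cannot simply conclude that extremal runs have $b$ close to $\lambda(a)$. A single value at distance $v$ above the mean balances about $v^2$ values at distance $1/v$ below it, so changing $b$ by one can move the best $a$ a long way. We will see that this matters only near places where $\lambda$ increases.

Put $\lambda(0)=-1$. Call $(x,r)\in[m]^2$ a **rise** if there is a $p$ with $0\le p<x$ and $\lambda(p)\le r-2$ such that $x$ is the first index after $p$ with $\lambda(x)\ge r$. Then $\lambda(x-1)<r$, so $x\le r$. The **weight** of the rise is $(y_r-y_x)^2$.

**Lemma 6.** *There are at most $2m$ rises, and their total weight is at most $90m$.*

**Theorem 7.** *Every extremal run $Q[a,b]$ satisfies at least one of the following conditions.*

1. *$\lambda(a)-5\le b\le\lambda(a)+3$.*
2. *There is a rise $(x,r)$ with $b\in\{r+2,\,r-6\}$ and $|a-x|\le3(y_r-y_x)^2$.*

The proof of the theorem changes the right end of the run by one value and restores the mean by moving the left end, where one value may have to be taken fractionally. If the run violates both conditions, this gains more than rounding the fractional value can lose. The details are in Appendix A, and Lemma 6 is proved in Appendix B.

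We call the runs that satisfy one of the two conditions the **mean sequence** of $Q$. The following procedure lists them.

> **Algorithm 1.** Set $\lambda(0)=-1$ and $\ell=0$. For $x=1,\dots,m$:
>
> 1. Start at $b=\max\{x,\lambda(x-1)-1\}$ and increase $b$ while $b<m$ and $Q[x,b+1]$ is narrow. Set $\lambda(x)=b$.
> 2. Output the runs $Q[x,b]$ with $\lambda(x)-5\le b\le\lambda(x)+3$.
> 3. For each $r$ with $\ell<r\le\lambda(x)$, output the runs $Q[a,r+2]$ and $Q[a,r-6]$ with $|a-x|\le3(y_r-y_x)^2$.
> 4. Set $\ell=\min\{\max\{\ell,\lambda(x)\},\lambda(x)+1\}$.
>
> Index pairs that do not describe a run are skipped.

*Proof of Theorem 2.* By Lemma 5, Step 1 computes $\lambda$ correctly. Its pointer moves back by at most one per iteration, so it takes time $O(m)$ in total. Step 4 maintains the invariant that $r>\ell$ exactly when the latest value of $\lambda$ different from $r-1$ was at most $r-2$. Hence Step 3 visits exactly the rises, and by Lemma 6 it takes time $O(m)$ in total.

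Run the algorithm on $Q$ and on its negation, and add the empty set. By Lemma 3, Proposition 4 and Theorem 7, the resulting list has the required property. ∎

## 4 A Tight Optimistic Estimator for the t-Score

The t-score divides by the dispersion instead of subtracting it:
$$\mathtt{tsc}(R)=\sqrt{|R|}\;\frac{(\mathtt{mean}(R)-\mathtt{mean}(P))_+}{\sqrt{\mathtt{var}(R)}},$$
where $0/0=0$ and $x/0=\infty$ for $x>0$. Any singleton above the global mean has an infinite score, so a useful bound requires a **minimum support** $L$.

**Theorem 8.** *Given the sorted values of $Q$ and an integer $L$ with $2\le L\le m$, the value $\max\{\mathtt{tsc}(R):R\subseteq Q,\ |R|\ge L\}$ can be computed in time $O(m)$, with a constant that does not depend on $L$.*

The two-sided score is handled by repeating the computation for the negated values.

### 4.1 The structure of optimal subsets

Translate so that $\mathtt{mean}(P)=0$. For a multiset, let $k,S,M,E$ denote its size, sum, mean and $\mathtt{ssd}$. Then $T=(S)_+^2/E$ is its squared t-score. These quantities extend to multisets with non-negative real weights. For such a multiset $W$ of positive values with $E>0$, define
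$$\nu(W)=\min\{k,T\},\qquad \Lambda_W(y)=\frac{(y-M)^2\,S}{2yE}\quad(y>0).$$
The function $\Lambda_W$ is convex and vanishes at $M$.

Let $T^*$ be the optimal value of $T$, and let $T_0$ be its best value on runs of size $L$. If $T_0=0$, even the $L$ largest values have a non-positive sum, so $T^*=0$. Also, $T^*=\infty$ requires $L$ equal positive values, in which case $T_0=\infty$. We may thus assume $0<T_0\le T^*<\infty$. The next three lemmas are proved in Appendix B.

**Lemma 9.** *An optimal set $R$ of minimum size $k$ is a run. If $k>L$, the following hold.*

*(a) All $y\in R$ are positive and satisfy $\Lambda_R(y)\le1$.*

*(b) $k<2L$ and $1\le T_0\le T^*\le4T_0$.*

*(c) Delete the non-positive values of $Q$, re-index, and write $R=Q[a,b]$. If $N=24\,T_0\lceil\log_2(2+4L/T_0)\rceil$ is less than $L$, then $a\le N$ and $L<b\le L+N$.*

Property (a) survives small changes of the set, and it determines the sign of the interaction between the two ends.

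**Lemma 10.** *There is an absolute constant $\varepsilon\in(0,1/8)$ with the following property. Let $\Lambda_W\le1.1$ on a finite set $Y$ of positive values. Let $W'$ arise from $W$ by changing weights of values in $Y$, by at most $4\varepsilon\,\nu(W)$ in total absolute amount. Then $E(W')>0$, $\nu(W')\ge\nu(W)/2$, and $\Lambda_{W'}\le\Lambda_W+0.1$ on $Y$.*

**Lemma 11.** *Let $0<l\le M\le h$ and $\Lambda_W(l),\Lambda_W(h)\le1.2$. Then the mixed derivative of $\log T$ at $W$ with respect to the weights of $l$ and $h$ is non-positive.*

### 4.2 Linear time through local matrix searching

We use the following result of Aggarwal et al. (1987). If a $p\times q$ matrix satisfies
$$F(a,b)+F(a+1,b+1)\ge F(a,b+1)+F(a+1,b) \tag{8}$$
throughout, then a maximum of every row can be found in time $O(p+q)$, using only evaluations and comparisons of entries.

*Proof of Theorem 8.* Compute $T_0$ in time $O(m)$. It remains to find the run $R$ of Lemma 9 in the case $k>L$. Delete the non-positive values. If at most $L$ values remain or $T_0<1$, this case cannot occur.

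Put $d=\lceil\varepsilon\min\{L,T_0\}\rceil$ and cut the indices into consecutive blocks of length $d$, the last possibly shorter. A *tile* is a pair $A\times B$ of blocks, and its *core* is $C=Q[\max A,\min B]$. To *trim* a tile, keep only the indices $i$ with $\Lambda_C(y_i)\le1.1$. What remains is a final segment of $A$ and an initial segment of $B$.

Consider the tile that contains the index pair of $R$. Each of its runs consists of the core and at most $2(d-1)\le2\varepsilon\,\nu(R)$ further values. By Lemmas 9(a) and 10, we have $\Lambda_C\le1.1$ on $R$ and $\nu(C)\ge\nu(R)/2$. So $R$ survives trimming.

Now apply Lemma 10 to $C$. It shows that $\Lambda_W\le1.2$ on all kept values, for every $W$ obtained by adding kept values to $C$ with weights between $0$ and $1$. Start from $Q[a+1,b]$ and integrate Lemma 11 over the weights of $y_a$ and $y_{b+1}$. This proves Eq. (8) for $F(a,b)=\log T(Q[a,b])$ on the trimmed tile.

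To enforce the minimum support, add $\omega\min\{b-a+1,L\}$ to $F(a,b)$ for a large $\omega$. This term is concave in $b-a$ and so preserves Eq. (8). Comparing entries then means comparing the pairs $(\min\{b-a+1,L\},\,T)$ lexicographically. Hence matrix searching finds a run of size at least $L$ and value $T^*$ in time $O(d)$.

We apply this procedure to every tile that could contain $R$. We skip tiles whose core is empty or has $E=0$, and stop each search at its $O(d)$ time bound. We return the maximum of $T_0$ and the values of all runs of size at least $L$ that were found. Wrong tiles therefore do no harm.

If $N\ge L$, then $L/T_0=O(1)$ and $d=\Theta(L)$. We use the $O(m/d)$ tiles that meet the band $L\le b-a<2L$, at total cost $O(m)$. If $N<L$, then $d=\Theta(T_0)$ and $d\le N$. We use the $O(N^2/d^2)$ tiles allowed by Lemma 9(c), at total cost
$$O(N^2/d)=O\big(T_0\log^2(2+4L/T_0)\big)=O(L).\qquad∎$$

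## 5 Conclusion

For convex variance-corrected objectives and for the t-score, the tight optimistic estimator costs asymptotically no more than one evaluation of the objective from the sorted values. The first result rests on the mean sequence (Theorem 7), and the second on a Monge property that holds near the optimum (Lemma 11).

*Regarding applications*, both estimators can be used directly in existing branch-and-bound algorithms. The mean sequence does not depend on $g$, so one list serves all exponents and both directions in Eq. (2). The proof also works with any positive tolerance in place of $\mathtt{var}(P)$.

*Regarding limitations*, the constants are not optimized and we report no experiments. Theorem 2 is a counterpart of the median theorem and does not imply it. By Proposition 1, it cannot be extended to an arbitrary dependence on the mean unless P = NP.

*For future work*, our proofs leave open a minimum support in Theorem 2 and the variance denominator $|R|-1$ in Theorem 8. They also do not cover the median-based t-score and the mmad score discussed by Boley et al. (2017).

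## Appendix A: Proof of Theorem 7

Let $R=Q[a,b]$ be extremal and centered, with $k$, $D$ and $\beta$ as in Sec. 3.2. Centering changes neither $\lambda$ nor the rises. We begin with consequences of comparing $R$ to simple alternatives.

**Lemma 12.**

*(a) $y_a\ge-1$, and $y_{b+1}>1$ if $b<m$.*

*(b) If $v\ge1$, and $I\subseteq Q$ has a non-negative sum and values between $-1$ and $v$, then $|I|\le7Dv^3$.*

*(c) $|y_a|\,y_b\le3$.*

*(d) If $a>1$ and $b<m$, then $|y_{a-1}|\,y_{b+1}\ge1/3$.*

*Proof.* (a) Deleting a value below $-1$ increases both the mean and $D$. Adding a value $y$ with $0\le y\le1$ keeps the mean non-negative and increases $D$ by $1-y^2k/(k+1)>0$. Both contradict Eq. (6).

(b) A set $J$ of non-negative values in a range of length $1$ has $D(J)\ge3|J|/4$ by Eq. (3), so $|J|\le4D/3$ by Eq. (6). As $\lceil v\rceil\le2v$, the set $I$ has at most $8Dv/3$ positive values. Moreover, within $I$,
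$$\sum_{y<0}y^2\le\sum_{y<0}|y|\le\sum_{y>0}y .$$
So $\sum_I y^2\le\sum_{y>0}(y+y^2)\le16Dv^3/3$. By Eq. (6), $|I|=\sum_I(1-y^2)+\sum_Iy^2\le D+16Dv^3/3\le7Dv^3$.

(c) Put $u=|y_a|$ and $v=y_b$, and suppose $uv>3$. Then $v>3$ and $k\ge2$. Let $\gamma=\beta/(k-1)$. Apply Eq. (5) to $R\setminus\{y_b\}$, and use Eq. (7) with $k\ge D+v^2$. This gives
$$\frac{v^2-1}{D+v^2-1}\le\gamma v\le\frac{D-1}{k-1}\le\frac{D-1}{D+v^2-1}.$$
Hence $D\ge v^2>9$, and $\gamma v\ge(v^2-1)/(2D)\ge4v^2/(9D)$. Applying Eq. (5) to $R\setminus\{y_a\}$ gives $\gamma u\le1/(D-1)\le9/(8D)$. Together these yield $uv\le81/32<3$, a contradiction.

(d) Put $u=|y_{a-1}|$, $v=y_{b+1}>1$ and $\gamma=\beta/(k+1)$. We may assume $u<1$. Applying Eq. (5) to $R\cup\{y_{a-1}\}$ gives $\gamma u\ge(1-u^2)/(D+1)$.

We also have $\gamma v\le2v^2/(D+1)$. If $2v^2\le D+1$, this follows from Eq. (5) for $R\cup\{y_{b+1}\}$ with $d=D+1-v^2\ge(D+1)/2$. Otherwise it follows from $\gamma v<1$, which holds by Eq. (7). Thus $1-u^2\le2uv$, and so $1\le3uv$. ∎

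Next we bound what can be gained by taking one value fractionally.

**Lemma 13.** *Let $I\subseteq Q$ be non-empty, let $-u\in Q\setminus I$ with $u>0$, and suppose that $I$ has sum $\theta u$ with $0\le\theta\le1$. Put $e=1-u^2$ and $G=\sum_{y\in I}(1-y^2)+\theta e$. If $G>D$, then $u<1$ and*
$$G-D\le\frac{e^2}{4D}<\frac{e}{8Du}. \tag{9}$$

*Proof.* Let $d=G-\theta e$. By Eq. (6), $d\le D$. Hence $e>0$, and $d>D-1\ge0$. With $n=|I|$, Eq. (5) for $I$ and for $I\cup\{-u\}$ gives
$$1+\frac{\beta\theta u}{n}\le\frac Dd,\qquad 1-\frac{\beta(1-\theta)u}{n}\le1-\frac{\beta(1-\theta)u}{n+1}\le\frac D{d+e}.$$
Adding these with weights $1-\theta$ and $\theta$ eliminates $\beta$ and yields $d(d+e)\le D(2d+e-G)$. Equivalently,
$$G-D\le\frac{(D-d)(d+e-D)}{D}\le\frac{e^2}{4D}.$$
The last inequality of Eq. (9) holds because $u(1-u^2)<1/2$. ∎

*Proof of Theorem 7.* Assume that condition 1 fails.

**Case 1: $\lambda(a)\le b-4$.** Put $r=b-2$ and $v=y_b$. The run $Q[a,r]$ is wide, so $v\ge y_r\ge y_a+2\ge1$.

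Let $p\ge a$ be the smallest index with $y_a+\dots+y_p\le-v$. It exists because $R$ has sum $0$. Then $u=-y_p$ satisfies $0<u\le1$, and $p<r$. The run $I=Q[p+1,b-1]$ has sum $\theta u$ with $0\le\theta<1$. Define $e$ and $G$ as in Lemma 13.

Passing from $D$ to $G$ deletes $y_b$, the values $y_a,\dots,y_{p-1}$, and a fraction $1-\theta$ of $y_p$. The deleted negative values have total magnitude $v$, and each satisfies $y^2-1\ge|y|(u-1/u)$. Therefore
$$G-D\ge v^2-1+v(u-1/u)=(uv-1)\frac{u+v}{u}. \tag{10}$$

We claim that $Q[p,r]$ is narrow. Since $Q[p,b-1]$ has a negative sum, $Q[p,r]$ has a sum below $-y_r$ and a mean below $-y_r/k$. Suppose that it has a witness $c<-y_r/k$. As $u\le1\le y_r\le v$,
$$1\le(c+u)(y_r-c)<uy_r,\qquad 1\le(c+u)(v-c)<uv-\frac{y_r}{k}(v-u).$$
In particular $uv>1$, so $G>D$ and Lemma 13 applies. Eqs. (9) and (10) give $2(uv-1)\le1/4$, whence $y_r/v=uy_r/(uv)>8/9$. Now use $v^2-u^2\ge v^2e$, and $k\le7Dv^3$ from Lemma 12(b). We obtain
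$$G-D>\frac{y_r(v^2-u^2)}{ku}\ge\frac{y_r}{v}\cdot\frac{e}{7Du}>\frac{e}{8Du}.$$
This contradicts Eq. (9) and proves the claim.

Let $x$ be the first index after $a$ with $\lambda(x)\ge r$. By the claim, $x\le p$, and $(x,r)$ is a rise because $\lambda(a)\le r-2$. For $a\le i<x$, the run $Q[i,r]$ is wide and has a negative mean. As above, this implies $|y_i|\,y_r>1$. These $|y_i|$ sum to less than $v$, so $x-a<vy_r$. Lemma 12(c) gives $v\le3/|y_a|<3y_r$. Since $y_x<0$, we conclude that $x-a<3y_r^2\le3(y_r-y_x)^2$.

**Case 2: $\lambda(a)\ge b+6$.** Put $r=b+6$ and $v=y_{b+1}>1$. Let $p<a$ be the largest index with $y_p+\dots+y_{a-1}\le-v$, or $p=0$ if there is none. The values strictly between positions $p$ and $a$ have total magnitude less than $v$. By Lemma 12(d), each has magnitude at least $1/(3v)$. Thus $a-p-1\le3v^2$.

It suffices to show that $\lambda(p)\le r-2$. Indeed, the first $x>p$ with $\lambda(x)\ge r$ then gives a rise with $x\le a$ and $a-x\le3v^2\le3(y_r-y_x)^2$. For $p=0$ there is nothing to show. So let $p\ge1$, and suppose for a contradiction that $J=Q[p,b+5]$ is narrow.

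Put $u=-y_p>0$. The run $I=Q[p+1,b+1]$ has sum $\theta u$ with $0<\theta\le1$, and so $J$ has a sum greater than $4v-u$. If $uv\ge1$, then $\min\{0,v-u\}$ is a witness for $J$. Hence $uv<1$ and $u<1$.

Define $e$ and $G$ as in Lemma 13. Passing from $D$ to $G$ adds $y_{b+1}$ and negative values of total magnitude $v$, each satisfying $1-y^2\ge|y|(1/u-u)$. Therefore
$$G-D\ge(1-uv)\frac{u+v}{u}>0. \tag{11}$$
By Lemma 12(b), $|J|=|I|+5\le12Dv^3$. The sum of $J$ exceeds $3v$, so its mean exceeds $\eta=1/(4Dv^2)$. Narrowness thus gives $(c+u)(v-c)<1$ for $0\le c\le\eta$.

If $\eta\ge(v-u)/2$, the choice $c=(v-u)/2$ gives $u+v<2$, and so $1-uv>(1-u)^2$. By Eq. (11), $G-D>2(1-u)^2\ge e^2/2$.

Otherwise, the choice $c=\eta$ gives $1-uv>\eta(v-u-\eta)>\eta(v-u)/2$. By Eq. (11),
$$G-D>\frac{\eta(v^2-u^2)}{2u}\ge\frac{\eta v^2e}{2u}=\frac{e}{8Du}.$$
Both conclusions contradict Eq. (9). ∎

## Appendix B: Additional Proofs

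*Proof of Proposition 1.* Partition with equal cardinalities is NP-complete (Garey and Johnson 1979, problem SP12); Puerto et al. (2021) use it for a related mean–variance problem. After scaling and centering, it asks whether $n$ of $2n$ given integers $s_1,\dots,s_{2n}$ with total $0$ have sum $0$.

Put $B=1+\sum|s_i|$ and $\eta=1/(CnB^2)$ for a large absolute constant $C$. Let $Q$ consist of $7n$ zeros and the values $2+\eta s_i$. Then $\mathtt{ssd}(Q)=56n/9+O(\eta^2B^2)<9n$. By adding two suitable rational values $\mathtt{mean}(Q)\pm z$, we obtain in polynomial time a population $P$ with $|\mathtt{var}(P)-1|\le\eta^2$.

Let $R\subseteq Q$ contain $i$ zeros and $j$ other values, whose integers sum to $X$. Then $|P|\,\mathtt{vcc}(R)$ is the positive part of
$$\frac{(i-j)^2}{i+j}-\frac{4i}{i+j}\,\eta X+O(\eta^2nB^2).$$
The condition $\mathtt{mean}(R)\ge1/4$ means that $i<7j$, or that $i=7j$ and $X\ge0$.

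For $i\le j$, the first term is at most $2n$. For $i>j$, it increases in $i$ and decreases in $j$, and at $i=7j$ it equals $9j/2$. Subject to $i\le\min\{7j,7n\}$, it therefore has the unique maximum $9n/2$ at $(i,j)=(7n,n)$. Its other values are fractions with denominator at most $9n$, so they are smaller by at least $1/(18n)$. For large $C$, it follows that $|P|f(R)\ge9n/2-\eta$ exactly when $(i,j)=(7n,n)$ and $X=0$. This proves hardness.

For $s=(-2,-1,1,2)$, every optimal set consists of all zeros and a pair with $X=0$. No such set is a run. ∎

*Proof of Lemma 6.* First consider a rise $(x,r)$ that is not the earliest one for its $r$. Let $x_1<x$ be the last index with $\lambda(x_1)\ge r$, and let $x_2$ be the first index after $x_1$ with $\lambda(x_2)\le r-2$. Then $x_2<x$, the run $Q[x_1,r]$ is narrow, and $Q[x_2,r-1]$ is wide. By Lemma 5,
$$x_2-x_1>(y_r-y_{x_1})^2/4\ge1 .$$
So at least $\max\{1,(y_r-y_x)^2/8\}$ indices lie strictly between $x_1$ and $x_2$. Charge the rise to them. They all have $\lambda=r-1$ and lie between two consecutive rises for $r$, so no index is charged twice. Hence there are at most $m$ such rises, of total weight at most $8m$.

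There are at most $m$ earliest rises. To bound their weight, consider a narrow run $J$, and put $h=\max J-\min J$ and $u=\mathtt{mean}(J)-\min J$. If $h<2$, then $u<2$. If $h\ge2$, then $u<c_0-\min J\le2/h$, with $c_0$ as in the proof of Lemma 5. In both cases $u<2$ and $uh\le4$. Consequently,
$$\sum_{y\in J}(y-\min J)^2\le uh|J|\le4|J|,$$
and by Markov's inequality at least half of $J$ lies below $\min J+4$.

Group the earliest rises by the integer $j=\lfloor y_x\rfloor$, and let $n_j$ count the values $y\in Q$ with $j\le y<j+5$. In group $j$, take the rise $(x^*,r^*)$ with the largest $r^*$. The run $J=Q[x^*,r^*]$ is narrow, so $|J|\le2n_j$. Each rise $(x,r)$ of the group has weight at most $2+2(y_r-y_{x^*})_+^2$. The indices $r\le r^*$ are distinct, so the second terms sum to at most $8|J|\le16n_j$. Since $\sum_jn_j=5m$, the earliest rises have total weight at most $82m$. ∎

*Proof of Lemma 9.* Suppose that $R$ is not a run. Average over $R^+$ and $R^-$ with weights $v/(u+v)$ and $u/(u+v)$. By Eq. (4), the average of $S$ is unchanged, while that of $E$ drops by $\kappa uv$. The function $(S)_+^2-T^*E$ is convex in $(S,E)$ and vanishes at $R$. It is therefore positive at $R^+$ or $R^-$, contradicting optimality. Now let $k>L$.

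(a) Deleting a non-positive value would give a smaller optimal set, so there is none. Deleting any $y\in R$ shows that $(S-y)^2\le T^*(E-(y-M)^2)$. As $T^*E=S^2$, this gives $T^*(y-M)^2\le2Sy$. That is $\Lambda_R(y)\le1$, or equivalently
$$\frac{(y-M)^2}{yM}\le\frac{2k}{T^*}. \tag{12}$$

(b) Let $R'$ be the larger of the two parts $\{y\in R:y\le M\}$ and $\{y\in R:y>M\}$. It is a proper subset with at least $k/2$ values. By Eq. (12), these lie between positive numbers $l\le h$ with $(h-l)^2/(lh)\le2k/T^*$. Eq. (3) implies the Kantorovich-type bound
$$\frac{\mathtt{var}(R')}{\mathtt{mean}(R')^2}\le\max_{z}\,(hz-1)(1-lz)=\frac{(h-l)^2}{4lh}\le\frac{k}{2T^*}.$$
Hence $T(R')\ge T^*$. Minimality forces $|R'|<L$, and so $k<2L$.

The $L$ largest values of $R$ form a run with sum at least $S/2$ and $\mathtt{ssd}$ at most $E$, so $T_0\ge T^*/4$. Every set of positive values has $S^2\ge\sum y^2\ge E$, so $T_0\ge1$.

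(c) For $i\ge L$, we have
$$T^*\ge T(Q[1,i])\ge\frac{(y_1+\dots+y_i)^2}{y_1^2+\dots+y_i^2}\ge\frac{y_1+\dots+y_i}{y_i}.$$
So at most $2T^*\le8T_0$ indices $i\ge L$ have values between $z$ and $2z$, for any $z>0$: apply the inequality to the largest such index.

Put $c=2+4L/T_0$. Eq. (12) gives $y/M+M/y\le c$ on $R$, so $y_b/y_a\le c^2$. Thus at most $3\log_2c$ ranges of the above kind cover $R$, and $R$ contains at most $N$ indices $i\ge L$. If $N<L$, then $k>L$ forces $a<L<b$. Hence $b-L<N$, and $a\le b-L<N$. ∎

*Proof of Lemma 10.* Increasing the weight of a value $x$ at unit speed gives
$$k'=1,\qquad S'=x,\qquad M'=(x-M)/k,\qquad E'=(x-M)^2. \tag{13}$$
Suppose that currently $\Lambda\le2$ on $Y$. Then every $x\in Y$ satisfies $x/M+M/x\le2+4k/T\le6k/\nu$. For $x,y\in Y$ it follows that
$$\frac{k'}k\le\frac1\nu,\qquad \frac{S'}S\le\frac6\nu,\qquad \frac{E'}E=\frac{2\Lambda(x)x}{S}\le\frac{24}\nu,\qquad |M'|\sqrt{\frac S{2yE}}=\frac1k\sqrt{\frac{\Lambda(x)x}{y}}\le\frac9\nu .$$
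So $\log k$, $\log S$, $\log E$ and the signed root $(y-M)\sqrt{S/(2yE)}$ of $\Lambda(y)$ all change at rate $O(1/\nu)$, with absolute constants.

Move the weights linearly from $W$ to $W'$. As long as $\Lambda\le2$ on $Y$ and $\nu\ge\nu(W)/2$, these four quantities have changed by $O(\varepsilon)$. For a small absolute $\varepsilon$, both conditions therefore hold strictly, and by continuity they persist along the whole path. All three claims follow. ∎

*Proof of Lemma 11.* Put $u=M-l$ and $v=h-M$. By Eq. (13), the mixed derivative of $2\log S-\log E$ is
$$-\frac{2lh}{S^2}-\frac{2uv}{kE}+\frac{u^2v^2}{E^2}.$$
We have $u^2v^2/E^2=4\Lambda_W(l)\Lambda_W(h)\,lh/S^2\le6lh/S^2$. So the derivative is at most
$$\frac{2uv}{3E^2}\left(uv-\frac{3E}k\right).$$
Both $l$ and $h$ lie between the roots of the monic quadratic $(y-M)^2-2.4\,yE/S$. Evaluating it at $M$ shows that the distances of these roots from $M$ have product $2.4E/k$. Hence $uv\le2.4E/k$, and the derivative is non-positive. ∎

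## Appendix C: Summary of Notation

| Symbol | Meaning | Defined in |
|---|---|---|
| $\hat f$ | tight optimistic estimator | Sec. 1 |
| $\mathtt{vcc}$ | variance-corrected coverage | Sec. 1 |
| $\mathtt{ssd}$, $\mathtt{var}$ | sum and mean of squared deviations from the mean | Sec. 2 |
| $Q[a,b]$ | run $\{y_a,\dots,y_b\}$ | Sec. 2 |
| $D(R)$ | size minus $\mathtt{ssd}$, when $\mathtt{var}(P)=1$ | Sec. 3.2 |
| $\lambda(a)$ | right end of the longest narrow run starting at $a$ | Sec. 3.3 |
| $L$ | minimum support | Sec. 4 |
| $T$, $T^*$, $T_0$ | squared t-score, its optimum, its optimum on runs of size $L$ | Sec. 4.1 |
| $\Lambda_W(y)$ | normalized squared distance of $y$ from the mean of $W$ | Sec. 4.1 |
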